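\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{Diag}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\A{\mathbb{A}}
\def\cL{\mathcal{L}}
\def\cB{\mathcal{B}}
\def\va{\vec{a}}
\def\vk{\vec{k}}
\numberwithin{equation}{section}

\title{A converse to the Boussinesq equation for the generating function of the Pearcey process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generating function of the Pearcey process gives a solution of a Boussinesq equation which depends neither on the intervals nor on the weights. We prove a converse. Consider point processes on the line, indexed by $\tau\in\R$ and not all translation invariant, whose correlation functions satisfy a local regularity condition and whose two-point function vanishes on the diagonal. If the gap probabilities of all finite unions of intervals satisfy this equation, then the family is the Pearcey process, up to thinning and translation. No determinantal structure and no boundary condition is assumed. If $\tau$ ranges over an arbitrary open interval, the processes are still determinantal, with an explicit kernel depending on three constants.
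\end{abstract}

{\bf Keywords:} Pearcey process, Generating function, Boussinesq equation, Hirota bilinear equation.

\section{Introduction}
The Pearcey process describes the eigenvalues of a Hermitian random matrix near a point where a gap of the spectrum closes \cite{BH98,BK07}. It also governs the cusps of non-intersecting Brownian motions \cite{TW06} and of skew plane partitions \cite{OR07}. For $\tau\in\R$, it is the determinantal point process on $\R$ with kernel $K_P=K_++K_-$, where
\begin{equation}\label{Kpm}
K_\pm(x,y;\tau):=\frac{1}{(2i\pi)^2}\int_{\Sigma_\pm}\int_{i\R}\frac{e^{\theta_x(\mu)-\theta_y(\lambda)}}{\lambda-\mu}\,d\lambda\,d\mu,
\qquad \theta_x(\mu):=\frac{\mu^4}{4}-\frac{\tau\mu^2}{2}-x\mu .
\end{equation}
The axis $i\R$ is oriented upwards, $\Sigma_+\subset\{\Re\mu\geqslant1\}$ goes from $e^{i\pi/4}\infty$ to $e^{-i\pi/4}\infty$, and $\Sigma_-$ is the image of $\Sigma_+$ under $\mu\mapsto-\mu$.

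Differential equations for its gap probabilities were found in \cite{TW06,AvM07,ACvM12,BC12}. Charlier and Moreillon \cite{CM21} and Chouteau \cite{Cho22} studied the generating function
\begin{equation}\label{defF}
F(\va,\tau,\vk):=\E\Big(\prod_{j=1}^{N-1}(1-k_j)^{\sharp(a_j,a_{j+1})}\Big),\qquad a_1<\dots<a_N,\quad k_j\in[0,1],
\end{equation}
where $\sharp B$ is the number of points in $B$. Gap probabilities correspond to $k_j\in\{0,1\}$. Chouteau translates all the endpoints by $s$ and proves the Tracy--Widom type formula
$$v(s,\tau):=\partial_s^2\log F(\va+s,\tau,\vk)=p^Tq,$$
where the vectors $p$ and $q$ solve a coupled third order system and a coupled nonlinear heat equation. Eliminating $p$ and $q$ \cite[Section 5.2]{Cho22} gives
\begin{equation}\label{Bous}
\partial_\tau^2v+\partial_s^2\Big(\frac12v^2+\frac1{12}\partial_s^2v-\frac\tau3v\Big)=0 ,
\end{equation}
which is the Boussinesq equation for $v-\tau/3$. For gap probabilities this equation is due to Adler, Cafasso and van Moerbeke \cite{ACvM12}, see also \cite{BC12}.

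Neither $N$, $\va$ nor $\vk$ appears in \eqref{Bous}. It can therefore be read as an equation whose unknown is the law of a point process, and we ask which point processes solve it. Translation invariant processes do, since $v=0$. The aim of this article is to find the other solutions in the following class.

\begin{definition}
Let $I\subset\R$ be an open interval and $(X_\tau)_{\tau\in I}$ a family of simple point processes on $\R$ with correlation functions $\rho_n(x_1,\dots,x_n;\tau)$.
\begin{itemize}
\item The family is \emph{regular} if $\rho_n(x_1+s,\dots,x_n+s;\tau)$ is $C^\infty$ in $(s,\tau)$, and if each of its derivatives $\partial_s^j\partial_\tau^l$, $j,l\geqslant0$, is continuous in $(x,s,\tau)$ and bounded by $C^nn!$ when the $x_i$, $s$ and $\tau$ stay in compact sets. The constant $C$ may depend on $j$, $l$ and these sets.
\item It is \emph{repulsive} if $\rho_2(x,x;\tau)=0$ for all $x$ and $\tau$.
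\item It is \emph{inhomogeneous} if at least one $X_\tau$ is not translation invariant.
\item It \emph{satisfies \eqref{Bous} at $(\va,\vk)$} if its generating function $F(\va+s,\tau,\vk)$ is smooth on $\R\times I$ and $v$ solves \eqref{Bous} wherever $F>0$.
\end{itemize}
\end{definition}
Regularity is a local condition, under which the correlation functions determine the law \cite{Sos00}. It requires no smoothness across the diagonals, so a repulsion $|x-y|^\beta$ with any $\beta>0$ is allowed. The Pearcey process is regular by Hadamard's inequality and Cauchy's estimates. Our main result is the following.

\begin{theorem}\label{mainthm}
Let $I$ be unbounded below and let $(X_\tau)_{\tau\in I}$ be regular, repulsive and inhomogeneous. The following are equivalent:
\begin{itemize}
\item[(i)] the family satisfies \eqref{Bous} for all $N$, all $\va$ and all $\vk\in\{0,1\}^{N-1}$;
\item[(ii)] the family satisfies \eqref{Bous} for all $N$, all $\va$ and all $\vk\in[0,1]^{N-1}$;
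\item[(iii)] there are $\gamma\in(0,1]$ and $b\in\R$ such that, for every $\tau\in I$, the process $X_\tau$ is determinantal with kernel $\gamma K_P(x+b,y+b;\tau)$.
\end{itemize}
\end{theorem}
The process in (iii) is a translate of the Pearcey process in which each point is kept independently with probability $\gamma$. The implication (iii)$\Rightarrow$(ii) comes from \cite{Cho22}, and the new statement is (i)$\Rightarrow$(iii). Most of it survives when the equation is known only on a short interval of values of $\tau$.

\begin{theorem}\label{localthm}
Let $I$ be any open interval and let $(X_\tau)_{\tau\in I}$ be regular, repulsive and inhomogeneous. If (i) holds, there are constants $\gamma_+,\gamma_-\geqslant0$ and $b\in\R$ such that every $X_\tau$ is determinantal with kernel
$$(\gamma_+K_++\gamma_-K_-)(x+b,y+b;\tau).$$
If moreover $\rho_1(x;\tau)\sim\frac{\sqrt3}{2\pi}|x|^{1/3}$ as $x\to\pm\infty$ for one value of $\tau$, then $\gamma_+=\gamma_-=1$ and the family is a translate of the Pearcey process.
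\end{theorem}
We do not know whether $\gamma_+\neq\gamma_-$ can occur when $I$ is bounded below. The repulsion hypothesis cannot be removed from either theorem (Remark \ref{norepulsion}).

\begin{remark}
The derivation of \eqref{Bous} in \cite{Cho22} uses only the differential equations for $p$ and $q$. Hence, in the class of Theorem \ref{mainthm}, the Tracy--Widom type formula identifies the process up to thinning and translation even if no asymptotics are prescribed for $p$ and $q$.
\end{remark}

The choice of initial conditions for the PDEs of gap probabilities is listed as an open question in \cite{ACvM12}. Our results do not settle it for one fixed set. They show that, if \eqref{Bous} is imposed for all sets at once, repulsion and positivity take the place of such conditions. The closest results that we know characterise other processes by other means. Aggarwal and Huang \cite{AH23} characterise the Airy line ensemble by its Gibbs property and its parabolic shape. Bourgade and Huang \cite{BoH26} characterise the Sine$_\beta$ and Airy$_\beta$ processes for rational $\beta$ by the loop equations; see \cite{Loop} for all $\beta>0$. The loop equations are linear in the law and contain the interaction between the particles explicitly. Equation \eqref{Bous} is nonlinear and involves only $\tau$ and rigid translations.

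The paper is organised as follows. In Section \ref{section2} we shrink the intervals to points. By repulsion the generating function becomes a polynomial of degree at most one in each weight, and we show that it solves a Hirota equation. In Section \ref{section3} we solve the overdetermined systems satisfied by its coefficients. In Section \ref{section4} we recover all the correlation functions from the first one, and positivity then selects the kernel. The Appendix contains two computations.

\section{From the generating function to a bilinear equation}\label{section2}
In this section $(X_\tau)_{\tau\in I}$ is regular, repulsive and inhomogeneous, and satisfies (i). Subscripts $s$ and $\tau$ denote derivatives. Define
\begin{align*}
\cL f&:=f_{\tau\tau}+\tfrac1{12}f_{ssss}-\tfrac\tau3f_{ss},\\
\cB(f,g)&:=f_\tau g_\tau+\tfrac16(f_sg_{sss}+f_{sss}g_s)-\tfrac14f_{ss}g_{ss}-\tfrac\tau3f_sg_s .
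\end{align*}
If $u=\log T$, then
\begin{equation}\label{logHirota}
\cL u+\tfrac12u_{ss}^2=\frac{T\cL T-\cB(T,T)}{T^2}.
\end{equation}
Equation \eqref{Bous} for $v=u_{ss}$ says that \eqref{logHirota} is an affine function of $s$. In particular it follows from the Hirota equation
\begin{equation}\label{Hirota}
T\cL T=\cB(T,T).
\end{equation}

\subsection*{Shrinking the intervals to points}
\begin{lemma}\label{diag}
For all $n\geqslant2$, the function $\rho_n$ vanishes when two of its arguments coincide.
\end{lemma}
\begin{proof}
Let $B$ be a bounded interval containing $B_\epsilon=(x,x+\epsilon)$, and let $Y=\sharp B_\epsilon(\sharp B_\epsilon-1)$. By the Cauchy--Schwarz inequality,
$$\int_{B_\epsilon^2\times B^{n-2}}\rho_n\leqslant\E\big(Y(\sharp B)^{n-2}\big)\leqslant\E(Y)^{1/2}\,\E\big(Y(\sharp B)^{2n-4}\big)^{1/2}.$$
Repulsion gives $\E(Y)=o(\epsilon^2)$. The last expectation is a linear combination of integrals $\int_{B_\epsilon^2\times B^l}\rho_{l+2}$, so it is $O(\epsilon^2)$. Dividing by $\epsilon^2$ we get $\int_{B^{n-2}}\rho_n(x,x,y)\,dy=0$, and $\rho_n$ is continuous and nonnegative.
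\end{proof}

For distinct points $x_1,\dots,x_m$ and $S\subset\{1,\dots,m\}$, put $z^S=\prod_{j\in S}z_j$ and
\begin{equation}\label{defT}
f_S(s,\tau):=\rho_{|S|}\big((x_j+s)_{j\in S};\tau\big),\qquad f_\emptyset:=1,\qquad T:=\sum_Sz^Sf_S .
\end{equation}

\begin{lemma}\label{affine}
Fix $\tau$ and let $R[s]\in\R(z_1,\dots,z_m)$ be the right-hand side of \eqref{logHirota} for the polynomial \eqref{defT}. Then $R[s]=(1-s)R[0]+sR[1]$ for all $s\in\R$.
\end{lemma}
\begin{proof}
Restrict $(s,\tau)$ to a compact rectangle, and let $B$ be a compact interval with the $x_j$ in its interior. For a signed measure $\nu$ on $B$, set
\begin{equation}\label{Fnu}
F_\nu(s,\tau):=\sum_{n\geqslant0}\frac1{n!}\int\rho_n(y_1+s,\dots,y_n+s;\tau)\,d\nu(y_1)\cdots d\nu(y_n).
\end{equation}
By regularity there is $\delta>0$ such that, for $\nu$ of total variation at most $\delta$, this series and its derivatives of order at most six converge uniformly, and $F_\nu>1/2$. They depend continuously on such $\nu$ for weak convergence. Call $\nu$ good if $\partial_s^2\log F_\nu$ solves \eqref{Bous}. Weak limits of good measures are good.

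If $E\subset B$ is a finite union of intervals of total length at most $\delta$ and $\nu=-\chi_Edy$, then $F_\nu$ is the gap probability of $E+s$. So $\nu$ is good by (i). Take $\epsilon<\delta/m$ so small that the intervals $(x_j,x_j+\epsilon)$ are disjoint and contained in $B$. For $k_j\in[0,1]$, the measure
$$-\sum_{j=1}^mk_j\chi_{(x_j,x_j+\epsilon)}\,dy$$
is a weak limit of the previous ones, so it is good. By analyticity in the $k_j$, it is good for all real $k_j$ with $\epsilon\sum|k_j|<\delta$. Taking $k_j=-z_j/\epsilon$ and $\epsilon\to0$, we find that $\nu=\sum z_j\delta_{x_j}$ is good when $\sum|z_j|<\delta$.

For this measure $F_\nu=T$ by Lemma \ref{diag}. Hence $\partial_s^2$ annihilates each Taylor coefficient of $R$ at $z=0$. As the rectangle is arbitrary, the lemma follows.
\end{proof}

\subsection*{The constants of integration}
Since the family is inhomogeneous, there is a smallest integer $n_0\geqslant1$ such that $\rho_{n_0}(x_1+s,\dots,x_{n_0}+s;\tau)$ depends on $s$ for some $x$ and $\tau$. We will see in Section \ref{section4} that $n_0=1$.

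\begin{proposition}\label{bilinear}
Fix $\tau$ and distinct points $x_1,\dots,x_m$. Suppose that each $j\in\{1,\dots,m\}$ belongs to a set $S$ with $n_0$ elements for which $f_S(\cdot,\tau)$ is not constant. Then, at this value of $\tau$, the polynomial $T$ satisfies \eqref{Hirota} for all $s$ and $z$.
\end{proposition}
\begin{proof}
Suppose that an irreducible polynomial $G(z)$ divides the reduced denominator of $R[0]$ or of $R[1]$. By Lemma \ref{affine} it divides that of $R[s]$ for all $s$, with at most one exception. Therefore $G$ divides $T$ for these $s$, and for all $s$ by continuity. Since $T=1$ at $z=0$, we may write $T=G\tilde T$ with $G(0)=1$.

Let $z_j$ be a variable occurring in $G$. As $T$ has degree at most one in $z_j$, this variable does not occur in $\tilde T$. The polynomials $T_s=G\tilde T_s$ and $\tilde T_s$, whose coefficients are functions of $s$, have the same homogeneous part of lowest degree. This part is $\sum_{|S|=n_0}z^S\partial_sf_S$, and it involves $z_j$ by assumption. This is a contradiction.

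So $R[s]$ is a polynomial for every $s$. For each $j$ there is an interval of values of $s$ on which $T$ has degree exactly one in $z_j$. As $RT^2$ has degree at most two in $z_j$, the polynomial $R[s]$ does not involve $z_j$ on this interval. By Lemma \ref{affine} the same is true for all $s$. Thus $R$ equals its value at $z=0$, which is $0$.
\end{proof}

\section{Study of the bilinear equation}\label{section3}
The polynomial $T=1+zf$ satisfies \eqref{Hirota} for all $z$ if and only if
\begin{equation}\label{system}
\cL f=0,\qquad\cB(f,f)=0 .
\end{equation}
In this section we solve this system and study its linearisation. Such systems arise in the singular manifold method \cite{WTC83,Wei85}, from which we borrow the idea of recovering a Lax pair from $f$.

\subsection*{Kernels of Pearcey type}
For functions of $(s,\tau)$, a prime denotes $\partial_s$. Put
$$L:=\partial_s^3-\tau\partial_s-s,\qquad[\phi,\psi]:=\phi''\psi-\phi'\psi'+\phi\psi''-\tau\phi\psi,$$
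and consider the two linear systems
\begin{equation}\label{linear}
\left\{\begin{array}{l}\phi'''-\tau\phi'=-s\phi\\ \phi_\tau=-\frac12\phi''\end{array}\right.
\qquad\qquad
\left\{\begin{array}{l}\psi'''-\tau\psi'=s\psi\\ \psi_\tau=\frac12\psi''.\end{array}\right.
\end{equation}
The operators $L$ and $\partial_\tau-\frac12\partial_s^2$ commute, and so do their adjoints. Each system is thus a compatible first order system of size three with polynomial coefficients. Its solutions on a rectangle form a space of dimension three and extend to entire functions of $(s,\tau)$. A nonzero solution does not vanish identically on any line $\tau=\mathrm{const}$.

We call $(\phi,\psi)$ \emph{admissible} if $\phi$ and $\psi$ are real nonzero solutions of \eqref{linear} with $[\phi,\psi]=0$. The kernel
\begin{equation}\label{defK}
K_{\phi,\psi}(x,y;\tau):=\frac{\phi''(x)\psi(y)-\phi'(x)\psi'(y)+\phi(x)\psi''(y)-\tau\phi(x)\psi(y)}{y-x}
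\end{equation}
is then entire. Its numerator $\mathcal N$ satisfies $(\partial_x+\partial_y)\mathcal N=(y-x)\phi(x)\psi(y)$ and $\partial_\tau\mathcal N=\frac12(\partial_y^2-\partial_x^2)\mathcal N-\phi(x)\psi(y)$. Hence
\begin{equation}\label{dK}
(\partial_x+\partial_y)K_{\phi,\psi}=\phi(x)\psi(y),\qquad
\partial_\tau K_{\phi,\psi}=\tfrac12\big(\phi(x)\psi'(y)-\phi'(x)\psi(y)\big).
\end{equation}

The Pearcey integrals
$$P_\pm(s):=\frac1{2i\pi}\int_{\Sigma_\pm}e^{\theta_s(\mu)}d\mu,\qquad P:=P_++P_-,\qquad Q(s):=\frac1{2i\pi}\int_{i\R}e^{-\theta_s(\lambda)}d\lambda$$
are real. The functions $P_\pm$ solve the first system in \eqref{linear} and $Q$ solves the second. Applying $\partial_\mu+\partial_\lambda$ to the integrand in \eqref{Kpm} gives a function with zero integral. This identity says that $(y-x)K_\pm$ is the numerator of \eqref{defK} for $(P_\pm,Q)$. These pairs are therefore admissible, and $K_\pm=K_{P_\pm,Q}$.

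\begin{proposition}\label{direct}
Let $(\phi,\psi)$ be admissible, $M=\big(K_{\phi,\psi}(x_i+s,x_j+s;\tau)\big)_{i,j=1}^m$ and $Z=\diag(z_1,\dots,z_m)$. Then $\det(1+ZM)$ satisfies \eqref{Hirota}.
\end{proposition}
This is a variant of the Gram type solutions of the KP equation \cite{Nak89} and of the results of \cite{ACvM12,Cho22}. We need it for all admissible pairs, and we check it in Subsection \ref{appdirect}.

We call a function \emph{elementary with parameter $b$} if it has the form
\begin{equation}\label{elem}
f(s,\tau)=c+K_{\phi,\psi}(s+b,s+b;\tau),\qquad b,c\in\R,\quad(\phi,\psi)\text{ admissible}.
\end{equation}
It solves \eqref{system} by Proposition \ref{direct} with $m=1$. By \eqref{dK} it is not constant on any line $\tau=\mathrm{const}$, and $(\psi'/\psi)(s+b)=(f_{ss}+2f_\tau)/(2f_s)$. The third order equation for $\psi$ then shows that $b$ is determined by $f$.

\subsection*{Solutions of the overdetermined system}
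\begin{lemma}\label{omega}
Let $f$ be a smooth real solution of \eqref{system} on an open rectangle where $f_s\neq0$. If a smooth real function $\omega$ satisfies
\begin{equation}\label{eqomega}
\partial_s(f_s\omega_s)=0,\qquad f_s\omega_\tau=f_\tau\omega_s,
\end{equation}
then $\omega$ is constant.
\end{lemma}
\begin{proof}
Let $g=f_s$ and $w=f_\tau/f_s$, so that $g_\tau=(wg)_s$. By \eqref{eqomega}, $\omega_s=c/g$ and $\omega_\tau=cw/g$ with $c=c(\tau)$. Suppose that $c$ is not identically zero, and shrink the rectangle so that $c\neq0$. Equality of the mixed derivatives of $\omega$ gives $c_\tau=2cw_s$. Hence $w=\alpha(\tau)s+\beta(\tau)$.

The vector field $V=\partial_\tau-w\partial_s$ satisfies $Vg=\alpha g$ and $V\partial_s=\partial_sV+\alpha\partial_s$. So $V\partial_s^jg=(j+1)\alpha\,\partial_s^jg$. The equation $\cB(f,f)=0$ reads
$$w^2-\frac\tau3=\frac{g_s^2}{4g^2}-\frac{g_{ss}}{3g},$$
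and $V$ multiplies the right-hand side by $2\alpha$. The same must hold on the left, which gives an identity between polynomials in $s$:
$$2ww_\tau-4\alpha w^2=\tfrac13(1-2\alpha\tau).$$
Suppose that $\alpha\neq0$ on an interval. The coefficient of $s^2$ gives $\alpha_\tau=2\alpha^2$. Evaluation at the root of $w$ gives $2\alpha\tau=1$, so $\alpha_\tau=-2\alpha^2$. This is impossible.

Thus $\alpha=0$ and $2\beta\beta_\tau=1/3$. The equation $\cL f=0$ becomes
$$\beta_\tau g+\big(\beta^2-\tfrac\tau3\big)g_s+\tfrac1{12}g_{sss}=0,$$
and applying $V$ gives $\beta_{\tau\tau}=0$. Then $0=(\beta\beta_\tau)_\tau=\beta_\tau^2$, which contradicts $2\beta\beta_\tau=1/3$. So $c=0$.
\end{proof}

To treat \eqref{system} and its linearisation together, we use the ring $\A=\R[\varepsilon]/(\varepsilon^2)$.

\begin{lemma}\label{factor}
Let $f$ be a smooth $\A$-valued solution of \eqref{system} on an open rectangle where $f_s$ is invertible. There are smooth invertible $\A$-valued functions $\phi,\psi$ and a constant $b\in\A$ such that
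\begin{gather}
f_s=\phi\psi,\qquad f_\tau=\tfrac12(\phi\psi'-\phi'\psi),\qquad[\phi,\psi]=0,\label{fact1}\\
\phi_\tau=-\tfrac12\phi'',\quad\psi_\tau=\tfrac12\psi'',\quad\phi'''-\tau\phi'=-(s+b)\phi,\quad\psi'''-\tau\psi'=(s+b)\psi.\label{fact2}
\end{gather}
\end{lemma}
\begin{proof}
Let $A_\pm=(f_{ss}\pm2f_\tau)/(2f_s)$, $\psi=\exp\int_{s_0}^sA_+$ and $\phi=f_s/\psi$. Then $\phi'=A_-\phi$, and the first two identities of \eqref{fact1} hold. Substituting them gives $\cB(f,f)=\frac13\phi\psi[\phi,\psi]$, which proves the third.

The relations $\partial_\tau f_s=\partial_sf_\tau$ and $\partial_s[\phi,\psi]=0$ mean that there are functions $W$ and $\omega$ with
\begin{align*}
\psi_\tau&=\tfrac12\psi''+W\psi,&\psi'''-\tau\psi'&=(s+\omega)\psi,\\
\phi_\tau&=-\tfrac12\phi''-W\phi,&\phi'''-\tau\phi'&=-(s+\omega)\phi.
\end{align*}
From these equations,
$$f_{\tau\tau}=\tfrac14\big(\tau f_{ss}-(\phi'\psi')'\big)+W_sf_s,\qquad f_{ssss}=\tau f_{ss}+3(\phi'\psi')'.$$
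So $0=\cL f=W_sf_s$, and $W$ depends only on $\tau$. Multiplying $\psi$ by $e^{-\int Wd\tau}$ and $\phi$ by $e^{\int Wd\tau}$, we may assume that $W=0$.

Apply $\partial_\tau-\frac12\partial_s^2$ to $L\psi=\omega\psi$, and $\partial_\tau+\frac12\partial_s^2$ to the corresponding equation for $\phi$. We obtain
$$\omega_\tau-\tfrac12\omega_{ss}=A_+\omega_s,\qquad\omega_\tau+\tfrac12\omega_{ss}=-A_-\omega_s,$$
which is \eqref{eqomega}. Write $\omega=\omega_0+\varepsilon\omega_1$. Reducing modulo $\varepsilon$ and using Lemma \ref{omega}, we see that $\omega_0$ is constant. Then $\omega_1$ satisfies the same real system as $\omega_0$, so it is constant too.
\end{proof}

\begin{proposition}\label{classif}
Let $J$ be an open interval. Every smooth real solution of \eqref{system} on $\R\times J$ with $f_s\not\equiv0$ is elementary.
\end{proposition}
\begin{proof}
By Lemma \ref{factor}, reduced modulo $\varepsilon$, and by \eqref{dK}, the function $f$ is elementary near each point where $f_s\neq0$. Elementary functions are entire, so $f$ agrees with a single one on each connected component of $\{f_s\neq0\}$. Let $f^*$ be one of them. Let $\mathcal Z$ be the nonempty closed set where $f-f^*$ vanishes with all its derivatives.

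Take $(s_0,\tau_0)\in\mathcal Z$. At $s_0$, the function $f_s(\cdot,\tau_0)$ has the Taylor series of a nonzero entire function. So it has no zero on some set $0<|s-s_0|<\eta$. Each of these two segments lies in one component of $\{f_s\neq0\}$. The elementary function of this component has the same Taylor series as $f^*$ at $(s_0,\tau_0)$, so it is $f^*$. The two segments are thus interior to $\mathcal Z$.

It follows that $\mathcal Z$ is open and closed in the line $\tau=\tau_0$, hence contains it, and that $\mathcal Z$ meets all nearby lines. Since $J$ is connected, $\mathcal Z=\R\times J$.
\end{proof}

\subsection*{A rigidity property}
The next proposition will determine the higher correlation functions.

\begin{proposition}\label{rigid}
Let $f_1$ and $f_2$ be elementary with parameters $b_1\neq b_2$. If $h$ is smooth and real on $\R\times J$ and
$$\cL h=\cB(f_1,h)=\cB(f_2,h)=0,$$
then $h$ is constant. In particular, $\cB(f_1,f_2)$ does not vanish identically on $\R\times J$.
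\end{proposition}
\begin{proof}
The last assertion follows from the first with $h=f_1$. For the first, it is enough to prove $h_s=h_\tau=0$ on each rectangle where $\partial_sf_1\,\partial_sf_2\neq0$, since the union of these rectangles is dense.

The function $f_j+\varepsilon h$ solves \eqref{system}. Lemma \ref{factor} gives functions $\phi_j+\varepsilon\tilde\phi_j$ and $\psi_j+\varepsilon\tilde\psi_j$, and a constant $b_j+\varepsilon\tilde b_j$. In particular $(L-b_j)\psi_j=0$ and $(L-b_j)\tilde\psi_j=\tilde b_j\psi_j$. Define
$$H_j(x,y;\tau):=\tilde\phi_j(x)\psi_j(y)+\phi_j(x)\tilde\psi_j(y).$$
Writing $L_y$ for $L$ acting in the variable $y$, we have
\begin{equation}\label{Hj}
h_s=H_j(s,s),\qquad h_\tau=\tfrac12\big((\partial_y-\partial_x)H_j\big)(s,s),\qquad(L_y-b_j)^2H_j=0 .
\end{equation}
So it suffices to show that $H_1=0$.

The function $H=H_1-H_2$ vanishes on the diagonal, and $2\partial_\tau H=(\partial_y^2-\partial_x^2)H$. Hence $d_k:=\big((\partial_y-\partial_x)^kH\big)(s,s)$ satisfies $d_0=0$ and $\partial_sd_{k+1}=2\partial_\tau d_k$. This gives $\partial_s^kd_k=0$, so each $d_k$ is a polynomial in $s$.

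Now fix $\tau$. By \eqref{fact2}, $H_1$ and $H_2$ are entire in $(x,y)$. Let $\mathcal P$ be the space of entire functions of $(x,y)$ whose partial derivatives of all orders restrict to polynomials on the diagonal. It is stable under $L_y$, and we have just shown that $H\in\mathcal P$. Since $b_1\neq b_2$, there is a polynomial $\Pi(t)$ congruent to $1$ modulo $(t-b_1)^2$ and to $0$ modulo $(t-b_2)^2$. By \eqref{Hj}, $H_1=\Pi(L_y)H\in\mathcal P$.

Suppose that $H_1\neq0$. Put $G=H_1$ if $\tilde b_1=0$, and $G=(L_y-b_1)H_1=\tilde b_1\phi_1(x)\psi_1(y)$ otherwise. In both cases $G$ is a nonzero element of $\mathcal P$ annihilated by $L_y-b_1$. We can write
$$G=\sum_{i=1}^ru_i(x)w_i(y),\qquad r\in\{1,2\},$$
with linearly independent entire $u_i$ and linearly independent entire $w_i$. Then $Lw_i=b_1w_i$. The matrix $\big((\partial_x^k\partial_y^lG)(s,s)\big)$, with $0\leqslant k<r$ and $0\leqslant l\leqslant2$, has polynomial entries and fewer rows than columns. Its kernel thus contains a nonzero vector of polynomials $(c_0,c_1,c_2)$. As the Wronskian of the $u_i$ is not identically zero, we get
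$$c_0w_1+c_1w_1'+c_2w_1''=0 .$$

The minimal operator of $w_1$ over $\C(s)$ is therefore a right factor of $L-b_1$ of order one or two. So $L-b_1$ or its adjoint has a right factor $\partial_s-g$ with $g\in\C(s)$, which means that
$$g''+3gg'+g^3-\tau g=\pm(s+b_1).$$
If $g$ is bounded at infinity, so is the left-hand side. Otherwise the left-hand side grows at least like $|s|^3$. Both cases are impossible, so $H_1=0$.
\end{proof}

\section{The correlation functions and proof of Theorems \ref{mainthm} and \ref{localthm}}\label{section4}
We return to the hypotheses and notation of Section \ref{section2}.

\begin{lemma}\label{n0}
We have $n_0=1$.
\end{lemma}
\begin{proof}
Suppose that $n:=n_0\geqslant2$. By continuity there are disjoint open intervals $B_1,\dots,B_n$ and an open interval $J\subset I$ such that $\partial_s\rho_n(x+s;\tau)|_{s=0}\neq0$ for $x\in B_1\times\dots\times B_n$ and $\tau\in J$. Take such an $x$, an index $i$, and one more point $x_{n+1}\in B_i\setminus\{x_i\}$. By Proposition \ref{bilinear}, the polynomial $T$ attached to $x_1,\dots,x_{n+1}$ satisfies \eqref{Hirota} on $\R\times J$.

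Let $S$ be a nonempty set such that $f_{S'}$ is constant for all $S'\subsetneq S$. Setting $z_j=0$ for $j\notin S$ in \eqref{Hirota} gives $T\cL f_S=z^S\cB(f_S,f_S)$, so $f_S$ solves \eqref{system}. If $|S|<n$, then $f_S$ does not depend on $s$ and $\cB(f_S,f_S)=(\partial_\tau f_S)^2$, so $f_S$ is constant. By induction, $f_S$ is constant for all $|S|<n$ and solves \eqref{system} for all $|S|=n$.

Consequently $\cL T$ is a multiple of $z_1\cdots z_{n+1}$, while $\cB(T,T)$ has no term of degree less than $2n$. As $n+1<2n$, equation \eqref{Hirota} forces $\cL T=0$ and $\cB(T,T)=0$. The terms of degree $2n$ give $\cB(f_S,f_{S'})=0$ whenever $|S|=|S'|=n$.

By Proposition \ref{classif}, for each $x\in B_1\times\dots\times B_n$ the function $\rho_n(x+s;\tau)$ is elementary, with some parameter $b(x)$. By Proposition \ref{rigid} and the last identity, $b(x)$ does not change when $x_i$ is replaced by $x_{n+1}$. Hence $b$ is constant on $B_1\times\dots\times B_n$. But \eqref{elem} gives $b(x_1+t,\dots,x_n+t)=b(x)+t$ for small $t$, a contradiction.
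\end{proof}

\begin{proposition}\label{determinantal}
There are an admissible pair $(\phi,\psi)$ and $b\in\R$ such that, for every $\tau\in I$, the process $X_\tau$ is determinantal with kernel $K_{\phi,\psi}(x+b,y+b;\tau)$.
\end{proposition}
\begin{proof}
The set of $\tau$ for which $\rho_1(\cdot;\tau)$ is not constant is open, and it is nonempty by Lemma \ref{n0}. Let $J$ be one of its components. By Proposition \ref{bilinear} with $m=1$ and Proposition \ref{classif}, the function $\rho_1$ has the form \eqref{elem} on $\R\times J$. Since \eqref{elem} is not constant on any line $\tau=\mathrm{const}$, continuity shows that $J$ is closed in $I$. So $J=I$, and Proposition \ref{bilinear} applies to all $\tau\in I$ and all distinct points.

After a translation we may assume that $b=0$. Write $K=K_{\phi,\psi}$. We prove by induction on $m$ that, for distinct points,
\begin{equation}\label{induction}
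\rho_m(x_1,\dots,x_m;\tau)=\det\big(K(x_i,x_j;\tau)+c\,\delta_{ij}\big)_{i,j=1}^m .
\end{equation}
The case $m=1$ is \eqref{elem}. Let $m\geqslant2$. With $M$ and $Z$ as in Proposition \ref{direct}, define
$$T^0:=\det\big(1+Z(M+c)\big)=\det(1+cZ)\,\det\big(1+(1+cZ)^{-1}ZM\big).$$
By Proposition \ref{direct}, $T^0$ satisfies \eqref{Hirota} for small $z$, and hence for all $z$. By the induction hypothesis $T=T^0+z_1\cdots z_m\,h$, where $h(s,\tau)$ is the difference of the two sides of \eqref{induction} at $x+s$. Subtracting the equations \eqref{Hirota} for $T$ and $T^0$ gives
\begin{equation}\label{difference}
T^0\cL h+h\,\cL T^0-2\cB(T^0,h)+z_1\cdots z_m\big(h\cL h-\cB(h,h)\big)=0 .
\end{equation}
Let $f_j=\rho_1(x_j+s;\tau)$, which is elementary with parameter $x_j$. The constant term of \eqref{difference} gives $\cL h=0$. The coefficients of $z_1$ and $z_2$ then give $\cB(f_1,h)=\cB(f_2,h)=0$. By Proposition \ref{rigid}, $h$ is constant, and \eqref{difference} reduces to $h\,\cL T^0=0$.

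If $h\neq0$, then $\cB(T^0,T^0)=T^0\cL T^0=0$. The coefficient of $z_1z_2$ gives $\cB(f_1,f_2)=0$, which contradicts Proposition \ref{rigid}. So $h=0$ and \eqref{induction} holds.

Finally let $x_2\to x_1=x$ in \eqref{induction} with $m=2$. Repulsion gives $c\,(2K(x,x;\tau)+c)=0$. As $K(x,x;\tau)$ is not constant, $c=0$.
\end{proof}

It remains to see which admissible pairs are compatible with positivity.

\begin{proposition}\label{positive}
Let $(\phi,\psi)$ be admissible. Suppose that, for one real $\tau$, we have $K_{\phi,\psi}(x,x;\tau)\geqslant0$ for all $x\in\R$. Then $K_{\phi,\psi}=\gamma_+K_++\gamma_-K_-$ with real constants $\gamma_\pm$.
\end{proposition}
\begin{proof}
Fix this $\tau$. Let $\zeta=e^{2i\pi/3}$ and $\vartheta_j(x)=\frac34\zeta^jx^{4/3}+\frac\tau2\zeta^{2j}x^{2/3}$. By the classical theory of irregular singular points \cite{Was65}, the third order equations in \eqref{linear} have bases of solutions such that, as $x\to+\infty$,
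\begin{equation}\label{WKB}
\Psi_j^{(k)}\sim(\zeta^jx^{1/3})^kx^{-1/3}e^{\vartheta_j},\qquad
\Phi_j^{(k)}\sim(-\zeta^jx^{1/3})^kx^{-1/3}e^{-\vartheta_j},\qquad j,k\in\{0,1,2\}.
\end{equation}
We may take $\Psi_0$ and $\Phi_0$ real, $\Psi_2=\overline{\Psi_1}$ and $\Phi_2=\overline{\Phi_1}$. Write
$$\psi=\alpha_0\Psi_0+\Re(\alpha_1\Psi_1),\qquad\phi=\beta_0\Phi_0+\Re(\beta_1\Phi_1).$$
Suppose that $\alpha_0\neq0$. If $\beta_1=0$, then $[\phi,\psi]\to3\alpha_0\beta_0\neq0$, which is excluded. So $\beta_1\neq0$. With $\Theta=\vartheta_0-\vartheta_1$, equation \eqref{dK} gives
$$\frac d{dx}K_{\phi,\psi}(x,x)=x^{-2/3}\Big(\Re\big(\alpha_0\beta_1e^{\Theta}\big)+o\big(|e^\Theta|\big)\Big).$$
Since $\Theta'\sim(1-\zeta)x^{1/3}$ and $\Re(1-\zeta)>0$, integration gives
$$K_{\phi,\psi}(x,x)=x^{-1}\Big(\Re\Big(\frac{\alpha_0\beta_1}{1-\zeta}e^{\Theta}\Big)+o\big(|e^\Theta|\big)\Big).$$
This takes negative values, because $\Im\Theta\to-\infty$. Hence $\alpha_0=0$, and $\psi$ decays exponentially at $+\infty$.

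The pair $(-\phi(-s),\psi(-s))$ is admissible and has kernel $K_{\phi,\psi}(-x,-y)$. So $\psi$ also decays exponentially at $-\infty$. Its Fourier transform then solves the same first order equation as that of $Q$. Thus $\psi$ is a multiple of $Q$, at this value of $\tau$ and hence at all of them. We may take $\psi=Q$.

The linear form $\phi\mapsto[\phi,Q]|_{s=\tau=0}$ is nonzero, because $Q(0)>0$. Its kernel has dimension two and contains $P_+$ and $P_-$. We have $P_-(s)=-P_+(-s)$. At $\tau=0$, integration along the rays $\arg\mu=\pm\pi/4$ shows that $P_+(0)\neq0$ and $P_+'(0)\neq0$. So $P_+$ is neither even nor odd, and $P_+,P_-$ are independent. Therefore $\phi=\gamma_+P_++\gamma_-P_-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{localthm}]
Since $\rho_1\geqslant0$, Propositions \ref{determinantal} and \ref{positive} give the form of the kernel. We recall why the Pearcey density has the stated asymptotics. It is even, and by \eqref{defK} it equals $P''Q'-P'Q''+xPQ$. Insert \eqref{WKB}, noting that the bounded function $Q$ has no component on $\Psi_0$. The oscillating terms cancel at leading order because $1+\zeta+\zeta^2=0$, so $K_P(x,x)=(\kappa+o(1))|x|^{1/3}$ for some $\kappa$. The asymptotics $\E\,\sharp(-x,x)\sim\frac{3\sqrt3}{4\pi}x^{4/3}$ for the Pearcey process \cite{DXZ22} give $\kappa=\frac{\sqrt3}{2\pi}$.

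By \eqref{Kpm}, $K_\pm(x,x)=O(e^{-|x|})$ as $x\to\pm\infty$. Therefore
$$\rho_1(x;\tau)=\big(\gamma_\mp+o(1)\big)\frac{\sqrt3}{2\pi}|x|^{1/3},\qquad x\to\pm\infty .$$
This proves that $\gamma_\pm\geqslant0$, and also the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
The implication (ii)$\Rightarrow$(i) is trivial. Assume (iii). By Hadamard's inequality, the series \eqref{Fnu} converges for every compactly supported signed measure $\nu$, locally uniformly in $(s,\tau)\in\C^2$. It is continuous under weak convergence with bounded support and total variation. If $\nu$ has finite support, $F_\nu$ satisfies \eqref{Hirota} by Proposition \ref{direct}. So every $F_\nu$ satisfies \eqref{Hirota}, and the choice $\nu=-\sum k_j\chi_{(a_j,a_{j+1})}dy$ gives (ii).

Assume (i). Apply Theorem \ref{localthm} and translate so that $b=0$. Put $\gamma=(\gamma_++\gamma_-)/2$ and $\delta=(\gamma_--\gamma_+)/2$. The kernel is not zero, so $\gamma>0$. Using $K_+(x,x)=K_-(-x,-x)$ and \eqref{dK}, we find
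$$\rho_1(\pm x;\tau)=\gamma K_P(x,x;\tau)\pm\delta\int_{-x}^xP_-(y)Q(y)\,dy .$$
Take $\tau=-t$ and $x=t^{-1/2}$, and let $t\to+\infty$. By Proposition \ref{asymptotics}, the first term is $O(\sqrt t)$, while the integral is equivalent to a positive multiple of $t^{-3/2}e^{t^2/4}$. Since $\rho_1\geqslant0$, we must have $\delta=0$.

The kernel is thus $\gamma K_P$. By \eqref{sine}, the variance of $\sharp(0,\ell/\sqrt t)$ converges to
$$\frac{\gamma\ell}\pi-\gamma^2\int_0^\ell\!\!\int_0^\ell\frac{\sin^2(\xi-\eta)}{\pi^2(\xi-\eta)^2}\,d\xi\,d\eta .$$
As $\ell\to\infty$ this is $\frac\ell\pi(\gamma-\gamma^2+o(1))$. A variance is nonnegative, so $\gamma\leqslant1$.
\end{proof}

\begin{remark}\label{norepulsion}
Move the points of the Pearcey process by independent random variables, uniform on $(0,1)$. The resulting family is regular and inhomogeneous. Its generating function is the function $F_\nu$ of the Pearcey process for
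$$\nu=-\Big(\int_0^1\sum_jk_j\chi_{(a_j,a_{j+1})}(y+r)\,dr\Big)dy,$$
so it satisfies (ii). However $\rho_2(x,x;\tau)>0$, so it has none of the kernels of Theorems \ref{mainthm} and \ref{localthm}. Both theorems therefore fail without repulsion.
\end{remark}

\section{Appendix}
\subsection{Asymptotics of $P$, $P_-$ and $Q$ as $\tau\to-\infty$}
\begin{proposition}\label{asymptotics}
Let $\tau=-t$. As $t\to+\infty$, locally uniformly in $\xi,\eta\in\C$,
$$\sqrt{\pi t}\,e^{-t^2/4}Q\Big(\frac\xi{\sqrt t}\Big)\to\cos\xi,\qquad
\sqrt{\pi t}\,e^{t^2/4}P\Big(\frac\xi{\sqrt t}\Big)\to\sin\xi,\qquad
\sqrt{2\pi t}\,P_-\Big(\frac\xi{\sqrt t}\Big)\to1,$$
and
\begin{equation}\label{sine}
\frac1{\sqrt t}K_P\Big(\frac\xi{\sqrt t},\frac\eta{\sqrt t};-t\Big)\to\frac{\sin(\xi-\eta)}{\pi(\xi-\eta)} .
\end{equation}
\end{proposition}
\begin{proof}
The first limit is Laplace's method at $r=\pm\sqrt t$ for
$$Q(x)=\frac{e^{t^2/4}}{2\pi}\int_\R e^{-(r^2-t)^2/4+ixr}\,dr .$$
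For $P$, deform $\Sigma_+\cup\Sigma_-$ into the two curves $\mu=\pm i\sqrt{t+ir}$, $r\in\R$. This gives
$$P(x)=\frac{e^{-t^2/4}}{2\pi}\int_\R e^{-r^2/4}\,\frac{\sin\big(x\sqrt{t+ir}\big)}{\sqrt{t+ir}}\,dr,$$
and dominated convergence applies. For $P_-$, deform $\Sigma_-$ into the rays $\arg\mu=\pm2\pi/3$ and set $\mu=w/\sqrt t$. The exponent becomes $w^4/(4t^2)+w^2/2-\xi w/t$, and both $w^4$ and $w^2$ have negative real part on these rays. Hence $\sqrt t\,P_-(\xi/\sqrt t)\to\frac1{2i\pi}\int_{i\R}e^{w^2/2}dw=(2\pi)^{-1/2}$.

These limits of entire functions can be differentiated. So the numerator of \eqref{defK} for $(P,Q)$ tends to $\sin(\eta-\xi)/\pi$. This proves \eqref{sine} off the diagonal, and on it by the maximum principle.
\end{proof}

\subsection{Computations for Proposition \ref{direct}}\label{appdirect}
Equation \eqref{Hirota} is polynomial in $z$, so we may take the $z_j$ small and nonzero. Let $u=\log\det(1+ZM)$, $G=(Z^{-1}+M)^{-1}$ and $D=\diag(x_1+s,\dots,x_m+s)$. Write $\phi$ and $\psi$ for the column vectors $(\phi(x_i+s))_i$ and $(\psi(x_i+s))_i$. Define
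$$g_{jk}:=(\psi^{(k)})^TG\,\phi^{(j)},\qquad g:=g_{00},\qquad\sigma:=g_{10}+g_{01}.$$
By \eqref{dK}, $M_s=\phi\psi^T$ and $2M_\tau=\phi(\psi')^T-\phi'\psi^T$. Hence $u_s=g$, $2u_\tau=g_{01}-g_{10}$, and
\begin{align}
\partial_sg_{jk}&=g_{j+1,k}+g_{j,k+1}-g_{j0}g_{0k},\label{gs}\\
2\partial_\tau g_{jk}&=g_{j,k+2}-g_{j+2,k}-g_{j1}g_{0k}+g_{j0}g_{1k}.\label{gt}
\end{align}
By \eqref{defK} and $[\phi,\psi]=0$,
$$C:=G^{-1}D-DG^{-1}=\phi''\psi^T-\phi'(\psi')^T+\phi(\psi'')^T-\tau\phi\psi^T .$$
We have $\Tr(GC)=0$ and $\psi^T(DG-GD)\phi=\psi^TGCG\phi$. With \eqref{linear}, these two identities give
\begin{equation}\label{relations}
g_{20}+g_{02}=g_{11}+\tau g,\qquad g_{30}+g_{03}=\tau\sigma+gg_{11}-g_{10}g_{01}.
\end{equation}
From \eqref{gs} and the first relation, $g_s=\sigma-g^2$ and $\sigma_s=3g_{11}+\tau g-g\sigma$. Thus
$$\sigma=g_s+g^2,\qquad3g_{11}=g_{ss}+3gg_s+g^3-\tau g .$$
Now use \eqref{gt}, then the second relation of \eqref{relations} and \eqref{gs} for $g_{11}$, and finally the last two formulas:
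\begin{align*}
4u_{\tau\tau}&=g_{30}+g_{03}-g_{21}-g_{12}-g_{10}^2-g_{01}^2+2gg_{11}\\
&=\tau\sigma+3gg_{11}-\partial_sg_{11}-\sigma^2\\
&=\tfrac43\tau g_s-\tfrac13g_{sss}-2g_s^2 .
\end{align*}
This is $\cL u+\frac12u_{ss}^2=0$, which is \eqref{Hirota} by \eqref{logHirota}.\qed

\end{document}
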